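# Reward-Biased Maximum Likelihood Estimation for Markov Games with an Unobserved Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We use the reward-biased maximum likelihood method to learn an unknown episodic Markov game against an arbitrary opponent whose actions are never observed. The best regret bound known to us against the minimax value is of order $K^{2/3}$ after $K$ episodes, unless one accepts an exponential dependence on the horizon. The lower bound is of order $\sqrt K$. We close this gap in $K$ with a polynomial-time, model-free algorithm whose regret is $\widetilde{\mathcal O}(H^4\sqrt{S^3AK})$, for $S$ states, $A$ actions of the learner and horizon $H$. The bound does not depend on the opponent's action set, and it also holds against the best response when the opponent is stationary.

## 1 Introduction

Markov games were introduced by Shapley (1953). A player who knows the game can secure its minimax value against any opponent. Brafman and Tennenholtz (2002) showed how to approach this value when the game is unknown, and Xie et al. (2020) obtained regret of order $\sqrt K$ over $K$ episodes. Both methods observe the opponent's actions and fit a model to them.

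If those actions are hidden, the learner faces rewards and transitions whose laws can change in every episode. Tian et al. (2021) showed that competing with the best policy in hindsight then requires exponentially many episodes. Against the minimax value they proved a regret bound of $\widetilde{\mathcal O}(H^2S^{1/3}A^{1/3}K^{2/3})$, which left open whether $\sqrt K$ is attainable with polynomial dependence on $S$, $A$ and $H$. Liu et al. (2026) improved the rate for opponents that change little, but their worst-case rate is also $K^{2/3}$.

The exponent $2/3$ arises as follows. These algorithms keep an upper confidence bound on the value of each state, and their analysis pays for the amount by which that bound exceeds the observed returns. Suppose the opponent lowers the return of a state in steps of size $w$. Each step takes about $w^{-2}$ visits to detect and costs about $w^{-1}$. With $w^{-1}$ steps and $w=K^{-1/3}$, the total is $K^{2/3}$.

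The Reward-Biased Maximum Likelihood Estimate (RBMLE) of Kumar and Becker (1982) explores without confidence bounds. It adds to the log-likelihood a slowly growing multiple $\alpha(t)$ of the optimal reward. Hung et al. (2021) applied this principle to linear bandits with a Gaussian pseudo-likelihood. Their index has a bonus proportional to $\alpha(t)$ times the *squared* confidence width, and it need not be optimistic. By completing a square, they showed that it underestimates the optimal reward by an amount of order $1/\alpha(t)$, while exploration costs an amount of order $\alpha(t)$.

This trade-off lets a learner follow a falling value cheaply. It can use a small bias while the value moves, and let the bias grow where the value comes to rest. The difficulty in a game is that underestimates are passed to earlier stages, where they could multiply. The contributions of this paper are as follows:

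- We turn the index of Hung et al. (2021) into a test of a proposed state value. Its cost is bounded by its bias plus one, however long it runs.
- We design a bias schedule under which underestimates only add across the stages of the game.
- We prove that the resulting algorithm, V-RBMLE, has regret $\widetilde{\mathcal O}(H^4\sqrt{S^3AK})$. The dependence on $K$ and $A$ is optimal up to logarithmic factors. To our knowledge, this is the first polynomial-time algorithm with $\sqrt K$ regret for this problem.
- We obtain the same bound for the stronger benchmark of Liu et al. (2026), and for online learning of robust Markov decision processes.

## 2 Problem Setup

There are $S$ states, $A\ge2$ actions for the learner, and an arbitrary set $\mathcal B$ of actions for the opponent. Each of $K$ episodes has $H$ stages. The opponent chooses the initial state $s_1^k$ of episode $k$.

At stage $h$, the opponent chooses $b_h^k\in\mathcal B$. It may use the game, the whole history and the learner's current mixed action. The learner then draws $a_h^k$ from that mixed action. The reward and next state $(r_h^k,s_{h+1}^k)$ are drawn from an unknown law $P_h(\cdot\mid s_h^k,a_h^k,b_h^k)$. The learner observes only the states, its own actions and its rewards. Since $\mathcal B$ is arbitrary, the opponent's mixed actions can be counted among its elements.

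We scale the rewards to lie in $[0,1/H]$. The bounds in the abstract and Section 1 are for rewards in $[0,1]$, and so are larger by a factor of $H$.

For a function $f$ of the state, write
$$(\mathbb T_hf)(s,a,b):=\mathbb E[r+f(s')],\qquad (r,s')\sim P_h(\cdot\mid s,a,b).$$
The minimax value is defined by $V^*_{H+1}=0$ and
$$V_h^*(s)=\max_{\mu}\inf_{b\in\mathcal B}\sum_a\mu(a)(\mathbb T_hV^*_{h+1})(s,a,b),$$
where $\mu$ ranges over mixed actions.

We compete with a larger class of benchmarks. Call $U=(U_1,\dots,U_{H+1})$ *secured* if $U_{H+1}=0$, $U_h\le(H-h+1)/H$, and for every $(h,s)$ there is a mixed action $\mu$ such that
$$\sum_a\mu(a)(\mathbb T_hU_{h+1})(s,a,b_h^k)\ge U_h(s)\quad\text{for all }k\text{ with }s_h^k=s.\tag{1}$$
This class depends on the realized play, and it always contains $V^*$. The regret is
$$\mathcal R(K):=\sup_{U\text{ secured}}\ \sum_{k=1}^K\Big(U_1(s_1^k)-\sum_{h=1}^Hr_h^k\Big).\tag{2}$$
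Fix $\delta\in(0,1)$. By the Azuma–Hoeffding inequality, replacing each episode's return by its conditional mean changes (2) by $\mathcal O(\sqrt{K\ln(2/\delta)})$ with probability at least $1-\delta$.

We use the constants
$$\iota:=\ln\frac{SAHK}{\delta},\quad L:=\lceil\log_2K\rceil+3,\quad F:=20SH^2L^2,\quad \beta:=\big\lceil50HL\sqrt{SAK\iota}\,\big\rceil,$$
and write $x_+:=\max\{x,0\}$.

## 3 RBMLE for a Single State

In episode $k$, the learner posts a value $q_{k,h}(s)\in[0,(H-h+1)/H]$ for every $(h,s)$, with $q_{k,H+1}=0$. A visit to $(h,s)$ produces the *target*
$$y:=r_h^k+q_{k,h+1}(s_{h+1}^k)\in[0,1].$$
We first describe how one posted value is tested against these targets.

### 3.1 Index Derivation

Let $q$ be the posted value, and let $y_1,\dots,y_N$ be the targets observed since it was posted, with mean $\bar y$. Regard the state as an arm with unknown mean $\theta$, and $q$ as an arm with known reward. Following Hung et al. (2021), take the pseudo-log-likelihood $\ell(\theta)=-\frac12\sum_i(y_i-\theta)^2$ and add a bias toward larger optimal reward. Interchanging the two maxima gives
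$$\max_\theta\big\{\ell(\theta)+2\alpha\max(\theta,q)\big\}=\ell(\bar y)+2\alpha\max\Big(\bar y+\frac\alpha N,\ q\Big).$$
The RBMLE therefore supports the posted value as long as
$$\mathcal I:=\bar y+\frac\alpha N\ \ge\ q.\tag{3}$$

A *cell* of scale $j\ge0$ is an interval $(c,c+w]\subseteq(0,1]$, where $w=2^{-j}$ and $c$ is a multiple of $w$. A *test* of this cell at $(h,s)$ uses
$$q:=(c-w)_+,\qquad \alpha:=\frac{6A\iota}{w},\qquad \eta:=\frac{w}{2A}.\tag{4}$$
While the test is open, it posts $q$ and selects the actions at $(h,s)$ with a fresh copy of Exp3-IX (Neu 2015). At its $i$-th visit it draws $a_i\sim p_i$, where
$$p_i(a)\propto\exp\Big(-\eta\sum_{i'<i}\widehat x_{i'}(a)\Big),\qquad \widehat x_i(a):=\frac{(1-y_i)\mathbf 1\{a_i=a\}}{p_i(a)+\eta}.$$
The test *rejects*, and is closed, as soon as $N\ge1$ and (3) fails. It may also be closed earlier.

### 3.2 Cost and Soundness of the Index

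If the $i$-th visit of a test at $(h,s)$ occurs in episode $k$, let
$$g_i(a):=(\mathbb T_hq_{k,h+1})(s,a,b_h^k).$$

**Lemma 1.** With probability at least $1-\delta$, every test satisfies, for every action $a$ and after any number $N$ of visits,
$$\sum_{i=1}^N\big(g_i(a)-y_i\big)\le wN+\alpha.$$

The proof is in Appendix A. Denote this event by $\mathcal E$. It does not refer to any benchmark, and the rest of the regret analysis is deterministic.

For a secured $U$, define the *underestimate* at stage $h$ of episode $k$ by
$$e_{k,h}:=\max_s\big(U_h(s)-q_{k,h}(s)\big)_+.$$

**Lemma 2.** Consider a test of the cell $(c,c+w]$ at $(h,s)$.

1. Its targets satisfy $\sum_i(q-y_i)\le\alpha+1$.
2. On $\mathcal E$, if the test rejects, then $e_{k,h+1}>U_h(s)-c$ in some episode $k$ during which it was open.

The proof is in Appendix B.

**Remark 1.** A test costs at most $\alpha+1$, and it posts a value at most $2w=12A\iota/\alpha$ below any point of its cell. These quantities correspond to the terms in $\alpha(T)$ and $\sum_t1/\alpha(t)$ in Theorem 1 of Hung et al. (2021).

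The next statement, proved in Appendix C, shows why we allow the posted values to be too low.

**Proposition 1.** Let $K=m^3$ for an integer $m\ge3$. A rule posts $q_k\in[0,1]$ and then observes an independent $y_k\sim\mathrm{Bernoulli}(\theta_k)$. Suppose that $\mathbb P(q_k<\theta_K)\le1/K$ for every $k$ and every nonincreasing sequence $(\theta_k)$. Then, for some such sequence,
$$\mathbb E\sum_{k=1}^K(q_k-y_k)\ge K^{2/3}/8-1.$$

This describes a one-stage game of value $\theta_K$. An analysis that keeps every posted value optimistic, and bounds its excess state by state, therefore cannot improve on $K^{2/3}$.

## 4 RBMLE for Markov Games

### 4.1 Derivation of the Bias Schedule

Each pair $(h,s)$ keeps its own *level* $z$, *ceiling* $u\ge z$, and set of *marked* cells. It always tests the largest unmarked cell containing $z$. Three rules update these quantities.

**Descent.** When the test of $(c,c+w]$ rejects, the level drops to $c$.

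**Restart.** By Lemma 2, a rejection may be caused by an underestimate at the next stage. A level that is too low would never be contradicted by the data, as in the closed-loop identification problem of Borkar and Varaiya (1979). We therefore make descents temporary.

A *sweep* starts with $z=u$. It ends when its depth $u-z$, multiplied by its length in episodes, reaches $\beta$. Its midpoint $(u+z)/2$ is then recorded. The ceiling is the $F$-th smallest recorded midpoint, counted with multiplicity. Until $F$ midpoints have been recorded, it is $(H-h+1)/H$.

**Growth of the bias.** For each $j\ge0$, divide the episodes into consecutive *$j$-blocks* of length $\tau_j:=\beta2^j$. The last block may be incomplete. At the end of a complete $j$-block, let $m$ be the lowest level held during any of its episodes. Mark every cell of scale $j$ that meets
$$\big[m-(5H+2)2^{-j},\ m+(5H+2)2^{-j}\big].\tag{5}$$
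Marks are permanent. If the level stays in one place, the width of its cell halves each time the elapsed time doubles, and by (4) the bias doubles. If the level moves to a new region, it meets wide cells and the bias is small again.

**Algorithm 1: V-RBMLE**

1. For each $(h,s)$, set $z=u=(H-h+1)/H$ and $t=1$. No cell is marked.
2. For $k=1,\dots,K$:
   1. At each $(h,s)$ with no open test, open a test of the largest unmarked cell containing $z$. Let $q_{k,h}(s)$ be the value posted by the open test.
   2. For $h=1,\dots,H$, draw $a_h^k$ from the test at $(h,s_h^k)$, and give that test its target.
   3. At each $(h,s)$, with current cell $(c,c+w]$, do the following in order.
      - If the test rejects, close it and set $z\leftarrow c$.
      - If $(u-z)(k-t+1)\ge\beta$, close the test, record $(u+z)/2$ and update $u$. Then set $z\leftarrow u$ and $t\leftarrow k+1$.
      - For each $j$ such that $\tau_j$ divides $k$, mark cells according to (5). If the current cell is now marked, close the test.

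A test with $q=0$ never rejects, so $z$ stays positive. The ceiling never increases and $q\le z\le u$, so the posted values lie in the range assumed in Section 3.

Cells with $\tau_j>K$ are never marked, so the cell in step 2.1 exists. A tested cell of scale $j\ge1$ has a marked parent. Hence only the scales $0,\dots,L-2$ are ever tested.

The algorithm estimates no transition probabilities and uses $\widetilde{\mathcal O}(SH(A+H))$ arithmetic operations per episode.

### 4.2 Regret Bound for V-RBMLE

In each episode, the differences between posted values and targets telescope:
$$q_{k,1}(s_1^k)-\sum_{h=1}^Hr_h^k=\sum_{h=1}^H\Big(q_{k,h}(s_h^k)-r_h^k-q_{k,h+1}(s_{h+1}^k)\Big).$$
Sum over $k$, group the terms by test, and apply part 1 of Lemma 2. For every secured $U$, this gives
$$\sum_{k=1}^K\Big(U_1(s_1^k)-\sum_{h=1}^Hr_h^k\Big)\le\sum_{k=1}^Ke_{k,1}+\sum_{\text{all tests}}(\alpha+1).\tag{6}$$
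The next two lemmas, proved in Appendices D and E, control the two sums.

**Lemma 3.** If $\beta\le K$, then on every sample path,
$$\sum_{\text{all tests}}(\alpha+1)\le\frac{1260\,F\,SAH^2L^2K\iota}{\beta}.$$

**Lemma 4.** On $\mathcal E$, for every secured $U$ and every $h$, there is a nonempty set $\mathcal T_h$ of at most $SHL$ episodes such that, for all $k$,
$$e_{k,h}\le\frac{5(H-h+1)\beta}{d_h(k)},\qquad d_h(k):=1+\min_{t\in\mathcal T_h}|k-t|.\tag{7}$$

**Remark 2.** Lemma 4 is the main step. Underestimates can be large, but they decay with the distance from a few episodes, which the learner never needs to identify. Each stage adds $5\beta$ to the numerator of (7) and fewer than $SL$ episodes to the set. Neither increment grows with the error inherited from later stages. This keeps the dependence on $H$ polynomial.

**Theorem 1.** Against any opponent, with probability at least $1-\delta$, V-RBMLE satisfies
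$$\mathcal R(K)\le1020\,H^3L^3\sqrt{S^3AK\iota}.$$
For rewards in $[0,1]$, the regret is thus $\widetilde{\mathcal O}(H^4\sqrt{S^3AK})$.

The proof is in Appendix F, together with that of the following consequence.

**Corollary 1.** The bound of Theorem 1 holds against each of these benchmarks:

1. The minimax value.
2. The value of the game in which the opponent is restricted, at each $(h,s)$, to the mixed actions prescribed there by the $K$ Markov policies it used. For a stationary opponent, this is the value of the best response.
3. The robust optimal value of a Markov decision process in which nature, after seeing $(h,s,a)$, picks the law of $(r,s')$ from an unknown set $\mathcal P_h(s,a)$.

**Remark 3.** If the opponent has one action, the game is a Markov decision process. For rewards in $[0,1]$ and large $K$, every learner then has worst-case regret $\Omega(\sqrt{H^3SAK})$ (Domingues et al. 2021). Theorem 1 matches this in $K$ and $A$, but leaves a factor of $SH^{5/2}$, apart from logarithms. It improves on the bound of Tian et al. (2021) once $K$ exceeds $H^{12}S^7A$, again up to logarithmic factors.

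## 5 Related Work

RBMLE originates in the adaptive control of Markov chains (Kumar and Becker 1982). Its finite-time regret has been studied for multi-armed bandits (Liu et al. 2020), linear bandits (Hung et al. 2021) and Markov decision processes (Mete et al. 2021). Lee and Oh (2025) use a bonus proportional to $1/N$ in episodic Markov decision processes, and also tolerate a controlled underestimate, which they call quasi-optimism. In all these works, the reward and transition laws are fixed.

Running an adversarial bandit algorithm at each state, with targets built from estimated next-state values, is the V-learning architecture of Bai, Jin and Yu (2020). Tian et al. (2021) adapted it to an arbitrary unobserved opponent. Liu et al. (2026) introduced the second benchmark of Corollary 1, the empirical Nash value. Suppressing the size of the game, they proved regret $\widetilde{\mathcal O}(\min\{\sqrt K+(CK)^{1/3},\sqrt{MK}\})$, where $C$ measures the variation of the opponent's policies and $M$ counts its policy switches. Theorem 1 gives $\sqrt K$ for all $C$ and $M$.

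Two other approaches give square-root rates. One can unroll the game into a tree of histories and use an algorithm for imperfect-information games (Kozuno et al. 2021), at a cost exponential in $H$. Appel and Kosoy (2025) obtain polynomial $\sqrt K$ regret for tabular robust reinforcement learning by a decision-estimation method. They do not address computational efficiency, which Corollary 1 provides for the robust model stated there.

Our bias schedule draws on two known devices. Adaptive refinement is the basis of zooming algorithms (Kleinberg, Slivkins and Upfal 2008), although here the refined space is the range of values. Revisiting past conclusions at several time scales is used in non-stationary learning (Auer, Gajane and Ortner 2019; Wei and Luo 2021). Lemma 1 is a time-uniform version of the analysis of Neu (2015).

## 6 Conclusion

A learner can secure the value of an unknown Markov game with regret of order $\sqrt K$, up to logarithms, in polynomial time and without observing its opponent. The reward-biased index makes this possible by exchanging optimism for a bounded cost per test. The optimal dependence on the number of states and on the horizon remains open.

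## Appendix

### A Proof of Lemma 1

A test is identified by $(h,s)$ and its opening episode, so there are at most $SHK$ possible tests. Fix one and condition on the history up to its opening, which determines $w$. Put
$$x_i:=1-y_i,\qquad \bar x_i(a):=1-g_i(a),\qquad \widehat X_N(a):=\sum_{i\le N}\widehat x_i(a).$$

Since $x_i\in[0,1]$ and $v/(1+v)\le\ln(1+v)$ for $v\ge0$,
$$\exp\big(\eta\widehat x_i(a)\big)\le1+\frac{\eta x_i\mathbf 1\{a_i=a\}}{p_i(a)}.$$
Condition on the history just before $a_i$ is drawn, including the opponent's current choice. The posted values are fixed during the episode, so the right side has conditional mean $1+\eta\bar x_i(a)\le e^{\eta\bar x_i(a)}$.

Hence $\exp\big(\eta\sum_i(\widehat x_i(a)-\bar x_i(a))\big)$ is a nonnegative supermartingale starting at one. We hold it constant between visits and after the test closes. By Ville's inequality, with probability at least $1-e^{-\iota}$,
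$$\widehat X_N(a)\le\sum_{i\le N}\bar x_i(a)+\frac\iota\eta\quad\text{for all }N.\tag{8}$$
A union bound over tests and actions has total failure probability at most $SAHKe^{-\iota}=\delta$.

For nonnegative losses, exponential weights satisfy the standard inequality
$$\sum_{i\le N}\sum_{a'}p_i(a')\widehat x_i(a')\le\widehat X_N(a)+\frac{\ln A}\eta+\frac\eta2\sum_{i\le N}\sum_{a'}p_i(a')\widehat x_i(a')^2.$$
The definition of $\widehat x_i$ gives
$$\sum_{a'}p_i(a')\widehat x_i(a')=x_i-\eta\sum_{a'}\widehat x_i(a'),\qquad p_i(a')\widehat x_i(a')^2\le\widehat x_i(a').$$
Therefore
$$\sum_{i\le N}x_i\le\widehat X_N(a)+\frac{\ln A}\eta+\frac{3\eta}2\sum_{a'}\widehat X_N(a').$$
Now apply (8) to every action, and use $\bar x_i\le1$, $\ln A\le\iota$ and $\eta=w/(2A)$:
$$\sum_{i\le N}\big(g_i(a)-y_i\big)\le\frac{4A\iota}{w}+\frac34wN+\frac32A\iota\le wN+\alpha.\qquad\square$$

### B Proof of Lemma 2

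Condition (3) is equivalent to $\sum_{i\le N}(q-y_i)\le\alpha$. This inequality holds before the last target of the test, and that target adds at most one. This proves part 1.

For part 2, suppose that the test rejects after $N$ visits. Then $q>0$, so $q=c-w$. Let $e$ be the largest value of $e_{k,h+1}$ over the episodes of these visits.

In each of these episodes, $q_{k,h+1}\ge U_{h+1}-e$ at every state. The mixed action $\mu$ in (1) thus satisfies $\sum_a\mu(a)g_i(a)\ge U_h(s)-e$ for all $i$. Averaging Lemma 1 over $\mu$ and using the rejection, we obtain
$$N(c-w)-\alpha>\sum_{i\le N}y_i\ge N\big(U_h(s)-e\big)-wN-\alpha.$$
Hence $e>U_h(s)-c$. $\square$

### C Proof of Proposition 1

Let $v_i:=3/4-i/(4m)$ for $i=0,\dots,m$. Divide the rounds into $m$ phases of length $m^2$, and take $\theta_k=v_i$ in phase $i\ge1$. Fix a round $k$ in phase $i$.

The sequence that remains at $v_i$ from phase $i$ onward gives the same law to $q_k$. Thus $\mathbb P(q_k<v_i)\le1/K$.

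Next, compare with the sequence that equals $v_{i-1}$ from phase $i$ onward. The Kullback–Leibler divergence between the two laws of the observations before round $k$ is at most
$$m^2\,\frac{(4m)^{-2}}{v_{i-1}(1-v_{i-1})}\le\frac13.$$
Pinsker's inequality gives $\mathbb P(q_k<v_{i-1})\le1/K+1/\sqrt6\le1/2$.

Together, these bounds give $\mathbb E[q_k-y_k]\ge1/(8m)-1/K$. Summing over $k$ proves the claim. $\square$

### D Proof of Lemma 3

Fix $(h,s)$. For sweep $i$, let $u_i$ be its ceiling and $\zeta_i$ its final level, taken before the restart. Say that the sweep *crosses* $v\in[0,1]$ if $\zeta_i\le v<u_i$.

**Step 1: at most $FL$ sweeps cross any given $v$.** A completed sweep has $u_i-\zeta_i\ge\beta/K\ge1/K$.

Divide the completed sweeps that cross $v$ into consecutive groups of $F$. Suppose that the ceiling is $v+x$ at the start of a full group. Every midpoint in the group is at most
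$$v+\min\Big\{\frac x2,\ x-\frac1{2K}\Big\}.$$
The group supplies $F$ such midpoints, so the same bound holds for the ceiling after it.

After $\lceil\log_2K\rceil+1$ groups, the ceiling is at most $v+1/(2K)$. After one more it is at most $v$, and no later sweep crosses $v$. Allowing for one unfinished sweep, the count is at most $(L-1)F+1\le FL$.

**Step 2: each cell is tested at most $3FL$ times.** Let $C=(c,c+w]$. If a test of $C$ closes and its sweep continues, then either $C$ is marked or the level has dropped to $c$. So each sweep tests $C$ at most once.

By Step 1, at most $2FL$ sweeps cross an endpoint of $C$. Consider a sweep that tests $C$ and crosses neither endpoint. Its level lies in $C$ throughout.

While $C$ is unmarked, the cell under test in this sweep contains $C$, so a rejection would move the level out of $C$. No rejection therefore occurs while $C$ is unmarked. During that time $z=u$, and the sweep cannot end. Hence either $C$ is marked during this sweep, or this sweep is the last one. In both cases no later sweep tests $C$.

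There is thus at most one such sweep, and the total is at most $2FL+1\le3FL$.

**Step 3: few narrow cells are tested.** The interval (5) meets at most $10H+5\le15H$ cells of its scale. A tested cell of scale $j\ge1$ has a marked parent, so the number of such cells is at most
$$2\cdot15H\cdot\frac K{\tau_{j-1}}=\frac{60HK}{\beta}\,2^{-j}.$$
Only scales up to $L-2$ occur, and $\beta\le K$. Therefore
$$\sum_{\text{tested cells}}\frac1w\le1+(L-2)\frac{60HK}\beta\le\frac{60HLK}\beta.$$

Finally, $\alpha+1\le7A\iota/w$. Combining Steps 2 and 3 and summing over the $SH$ pairs gives
$$\sum_{\text{all tests}}(\alpha+1)\le SH\cdot3FL\cdot7A\iota\cdot\frac{60HLK}\beta=\frac{1260\,F\,SAH^2L^2K\iota}{\beta}.\qquad\square$$

### E Proof of Lemma 4

Fix a sample path in $\mathcal E$ and a secured $U$. Call a $j$-block, complete or not, *critical* for $(h,s)$ if the lowest level held by $(h,s)$ during that block lies in
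$$W_j(h,s):=\big[U_h(s)-5H\,2^{-j},\ U_h(s)+2\cdot2^{-j}\big].$$

Let $\mathcal T_{H+1}:=\{1\}$. Form $\mathcal T_h$ from $\mathcal T_{h+1}$ as follows. For each $s$ and each $j\le L-2$, add the first episode of the *first* critical $j$-block of $(h,s)$, if there is one. Then
$$|\mathcal T_h|\le1+SH(L-1)\le SHL.$$
Moreover, $d_h\le d_{h+1}$ and $|d_h(k)-d_h(k')|\le|k-k'|$.

We prove (7) by backward induction on $h$. It holds at stage $H+1$ because $e_{k,H+1}=0$. Assume that
$$e_{k,h+1}\,d_{h+1}(k)\le B:=5(H-h)\beta\quad\text{for all }k,\tag{9}$$
and note that $B+\beta\le5H\beta$. Fix $s$, write $v:=U_h(s)$, and let $z_k$ be the level of $(h,s)$ during episode $k$.

**Step 1: the ceiling never falls below $v$.** The initial ceiling is at least $v$. Call a completed sweep *misleading* if its midpoint is less than $v$. It suffices to show that fewer than $F$ sweeps are misleading.

Consider a misleading sweep with length $n$, ceiling $u$ and final level $\zeta$. Since it was completed, $(u-\zeta)n\ge\beta$. Hence
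$$v-\zeta>\frac{u-\zeta}2\ge\frac\beta{2n}.$$
The level $\zeta$ was set by the rejection of a test, and every test lies within one sweep. By Lemma 2, the sweep contains an episode $k$ with $e_{k,h+1}>\beta/(2n)$. By (9), $d_{h+1}(k)\le10Hn$. So every misleading sweep of length $n$ comes within distance $10Hn$ of some $t\in\mathcal T_{h+1}$.

Fix $t$ and count the sweeps with this property. At most one contains $t$. For those lying after $t$, let $x_1<x_2<\cdots$ be the distances from $t$ to their first episodes, and let $n_1,n_2,\dots$ be their lengths. The sweeps are disjoint and $x_i\le10Hn_i$, so
$$x_{i+1}\ge x_i+n_i\ge\Big(1+\frac1{10H}\Big)x_i.$$
Since $1\le x_i\le K$ and $(1+\frac1{10H})^{10H}\ge2$, there are at most $1+10H\log_2K$ of them. The same argument, using last episodes, applies to the sweeps before $t$.

The number of misleading sweeps is therefore at most
$$SHL\,(3+20H\log_2K)<20SH^2L^2=F.$$

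**Step 2: the level recovers quickly.** We claim that
$$(v-z_k)_+\,d_{h+1}(k)\le B+\beta\quad\text{for all }k.\tag{10}$$
Suppose that $x:=v-z_k>0$. Let the current sweep have first episode $t$ and ceiling $u$. By Step 1, $u-z_k\ge x>0$. Thus $z_k$ was set by a rejection earlier in this sweep.

Lemma 2 gives an episode $k'\in[t,k-1]$ with $e_{k',h+1}>x$. By (9),
$$x\,d_{h+1}(k')\le B.$$
The sweep did not end after episode $k-1$, so
$$x\,(k-k')\le(u-z_k)(k-t)<\beta.$$
Adding these inequalities and using $d_{h+1}(k)\le d_{h+1}(k')+k-k'$ proves (10).

**Step 3: wide cells cause underestimates only near $\mathcal T_h$.** Fix $k$, and let the cell under test have width $w=2^{-j}$. By (4),
$$q_{k,h}(s)\ge z_k-2w.\tag{11}$$
If $z_k>v+2w$, there is no underestimate at $s$. Assume that $z_k\le v+2w$. We claim that
$$d_h(k)\le2\tau_j=\frac{2\beta}w.\tag{12}$$
Let $I$ be the $j$-block containing $k$, and let $m\le z_k$ be its lowest level. There are two cases.

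- *Suppose that $m<v-5Hw$.* Let $m$ be attained at $k'\in I$. By (10), $5Hw\,d_{h+1}(k')\le5H\beta$, so $d_{h+1}(k')\le\tau_j$. Since $|k-k'|<\tau_j$ and $d_h\le d_{h+1}$, (12) follows.

- *Suppose that $m\ge v-5Hw$.* Then $I$ is critical and $z_k\in W_j(h,s)$. This interval has length $(5H+2)w$. By (5), any earlier critical $j$-block would have marked every cell of scale $j$ that meets it, including the one containing $z_k$. That cell is under test, so it is unmarked. Hence $I$ is the first critical $j$-block. Its first episode belongs to $\mathcal T_h$, and so $d_h(k)\le\tau_j$.

Combining (10), (11) and (12) gives
$$\big(v-q_{k,h}(s)\big)_+\,d_h(k)\le(v-z_k)_+\,d_{h+1}(k)+2w\,d_h(k)\le B+5\beta.$$
The right side equals $5(H-h+1)\beta$. Taking the maximum over $s$ completes the induction. $\square$

### F Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $X:=HL\sqrt{SAK\iota}\ge1$, so that $50X\le\beta\le51X$. The claimed bound equals $51FX$. If $\beta>K$, it follows from $\mathcal R(K)\le K$.

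Otherwise, work on $\mathcal E$ and fix a secured $U$. By Lemma 4,
$$\sum_{k=1}^Ke_{k,1}\le5H\beta\sum_{t\in\mathcal T_1}\sum_{k=1}^K\frac1{1+|k-t|}\le5H\beta\cdot SHL\cdot2L=\frac{F\beta}2.$$
Substitute this bound and Lemma 3 into (6), and take the supremum over $U$:
$$\mathcal R(K)\le F\Big(\frac\beta2+\frac{1260X^2}\beta\Big)\le(25.5+25.2)FX\le51FX.\qquad\square$$

**Proof of Corollary 1.** The first two benchmarks are defined by max–min recursions in which the minimum at $(h,s)$ ranges over a set containing every choice the opponent made there. The maximizing mixed action satisfies (1), so both are secured.

For the third, let an action of the opponent be a selection of one law from each set $\mathcal P_h(s,a)$. Making this selection in advance is equivalent to choosing the law after seeing $a$. The infimum in the definition of $V^*$ then separates over the learner's actions:
$$V_h^*(s)=\max_a\ \inf_{P\in\mathcal P_h(s,a)}\mathbb E_P\big[r+V^*_{h+1}(s')\big].$$
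This is the recursion for the robust optimal value. $\square$
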